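# No Shortcut from Adjacency: A Tight Depth–Bandwidth Trade-off for Graph Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that receives spectral tokens can read off whether a graph is connected. We determine, with no complexity assumption, how many layers are needed when it receives adjacency rows instead. If the keys and values of each token occupy $b\ge\log^2 n$ bits per layer, the optimal depth for deciding connectivity of all $n$-vertex graphs is $\Theta(\log n/\log b)$, up to an additive constant. The lower bound allows an unlimited residual stream, arbitrary token-wise maps, and any tokenization computed from a vertex's own row. It also applies to converting adjacency tokens into spectral tokens. We derive it from a tight lower bound for deterministic connectivity in the broadcast congested clique: $r$ rounds with $b$-bit messages require $b+\log n\ge n^{\Omega(1/r)}$. In particular, the known $O(\log n/\log\log n)$-round algorithm is optimal among deterministic algorithms with polylogarithmic messages.

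## 1 Introduction

The tokenization of a graph decides which computations are done before a transformer starts and which are left to its layers. Bechler-Speicher et al. [6] study this division for spectral, random-walk and adjacency tokens. Their example of a global task is connectivity. It is immediate from the second Laplacian eigenvalue, and they state that it needs depth $\Omega(\log n)$ from adjacency rows. Their argument assumes $\mathsf{TC}^0\ne\mathsf L$, and what it excludes is constant depth. This leaves open whether logarithmic depth is necessary, and whether attention itself is the bottleneck.

The usual unconditional method, a reduction from two-party communication, cannot settle this. Two parties can decide connectivity with $O(n\log n)$ bits, which a single narrow attention layer already carries. A fixed hard distribution cannot settle it either, because short random sketches decide connectivity with high probability [1]. The hard graphs have to be built against the given model, one layer at a time.

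We give such a construction. Our contributions are:

1. An unconditional depth lower bound of $\Omega(\log n/\log b)$ for connectivity under every local tokenization, with a matching upper bound.
2. The same lower bound for converting adjacency tokens into spectral tokens.
3. The optimal round–bandwidth trade-off for deterministic connectivity in the broadcast congested clique, up to a constant factor in the number of rounds.

## 2 Related Work

**Limitations of transformers.** Depth lower bounds for graph tasks often rest on conjectures about circuits [6, 11] or massively parallel computation [18]. Communication arguments give unconditional bounds for cycle detection and triangle counting from adjacency rows [6, 20]. Chen, Peng and Wu [7] prove unconditional multi-layer bounds that rely on causal masking. We allow full attention.

**Connectivity by broadcast.** Montealegre and Todinca [12] decide connectivity deterministically in $r$ rounds with $O(n^{1/r}\log n)$-bit messages. Jurdziński and Nowicki [10] use $O(\log n/\log\log n)$ rounds with $O(\log n)$-bit messages. Pai and Pemmaraju [16] prove a lower bound of $\Omega((\log n)/b)$ rounds, which is constant once $b\ge\log n$. For one round, Yu [21] proves $b=\Omega(\log^3n)$ even with randomness. The closest result to ours is the deterministic one-round bound $b=\Omega(n^{1/3})$ of Robinson and Tan [17]. None of these bounds excludes two rounds with polylogarithmic messages. A trade-off of our shape is known for finding spanning forests with OR queries [4].

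**Techniques.** Lemma 2 is a weak form of the one-round bound of [17], included to keep the proof self-contained. Its use of private and shared neighbors follows [14, 21]. Planting and posterior resampling are used as in the proof of the spread lemma in [13]. Lemma 4 decomposes a measure into entropically independent pieces, in the sense of [3]. It is in the spirit of [5, 8], and its perturbation and tensorization steps are familiar from [2].

## 3 Transformers and Graph Tokenizations

### 3.1 Preliminaries

Graphs are simple and undirected, on the vertex set $[n]$. Logarithms have base 2.

A transformer has one token per vertex and alternates attention with token-wise maps. These maps are arbitrary and may depend on the vertex and the layer. The residual stream and the queries have unrestricted size.

The *bandwidth* $b$ bounds the total number of bits in the keys and values of one token in one layer. Keys and values shared by several heads, as in multi-query attention [19], are counted once. In the model of [6], $b$ is at most twice the hidden dimension times the precision. The output is any function of $b$ bits from each final token. A transformer *decides* a property if it is correct on every graph on $[n]$.

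An *$r$-round protocol* with bandwidth $b$ works as follows. In each round, every vertex broadcasts $b$ bits, determined by its name, its neighborhood and all earlier messages. The answer is a function of the transcript. This is the deterministic broadcast congested clique.

### 3.2 Tokenizations

A tokenization is *local* if the token of $v$ is a function of $v$ and its adjacency row. This covers full adjacency tokens, their projections, and learned row encoders with positional information. The *spectral* tokenization of level 2 includes the two smallest Laplacian eigenvalues in every token.

## 4 Theoretical Results

All statements are for sufficiently large $n$, and $c>0$ is an absolute constant. The proofs are in Appendix A.

### 4.1 The Depth of Connectivity

**Theorem 1 (Depth Lower Bound).** *If a transformer with a local tokenization, depth $L$ and bandwidth $b$ decides connectivity, then*
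$$L+1\ \ge\ c\,\frac{\log n}{\log(b+\log n)}.$$

**Theorem 2 (Matching Upper Bound).** *For $b\ge\log^2n$, some transformer with adjacency tokens, bandwidth $b$ and depth $O(1+\log n/\log b)$ decides connectivity.*

**Proof Intuition.** A token influences other tokens only through its keys and values, so one layer is one round of broadcast. Conversely, a token with $n$ query heads can read every broadcast. Theorem 2 then follows from [12], and Theorem 1 follows from our main result.

**Theorem 3 (Round Lower Bound).** *Every $r$-round protocol with bandwidth $b$ that decides connectivity satisfies*
$$r\ \ge\ c\,\frac{\log n}{\log(b+\log n)}.$$

**Proof Intuition.** We fix the transcript one round at a time. We maintain a set of vertices, called ports, whose mutual edges can still vary without affecting it. Each round reduces the number of ports by a factor $b^{O(1)}$.

A single edge cannot be changed invisibly, since the messages may contain hashes of edges. We therefore accompany each edge between ports by a matching between helper vertices. The helpers also send messages. Charging all of them to the port would increase its information cost polynomially in every round.

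To avoid this, we arrange many ports as the rows of an array and give each column its own helpers. After a small amount of extra conditioning in each column, an entropy inequality holds with constant $1+\varepsilon$. This constant does not depend on the number of columns. The average information cost of a port then grows only from $D$ to about $(1+\varepsilon)(D+b)$, so the same parameters work for logarithmically many rounds.

### 4.2 Conversions Between Tokenizations

**Corollary 4.** *One token-wise map decides connectivity from level-2 spectral tokens of precision $O(\log n)$. Any transformer that computes $\lambda_2$ to additive error $n^{-2}$ from a local tokenization obeys the bound of Theorem 1.*

**Remark (Scope).** Correctness on all graphs is essential, in view of [1]. At bandwidth $n^{\Omega(1)}$ our bound is constant, and Theorem 2 shows that this is unavoidable with unrestricted token-wise maps. The conditional result of [6] for polynomial-size networks remains the relevant one in that range.

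## 5 Conclusion

At polylogarithmic bandwidth, spectral preprocessing saves $\Theta(\log n/\log\log n)$ layers on connectivity. The saving is forced by the information that attention can carry, and no local encoder or wider residual stream removes it.

Our upper bound uses $n$ query heads. It remains open whether the required depth is much larger when the number of query heads is also polylogarithmic.

## A Proofs from Section 4

### A.1 Proofs of Theorems 1 and 2 and Corollary 4

Let vertex $v$ maintain the state of its token. In each round it broadcasts its keys and values, after which it can evaluate its own attention outputs. One more round supplies the readout. Thus Theorem 3 implies Theorem 1.

To simulate a round by a layer, give token $v$ the key $(v,v^2)$, and use the bits of its message as its value. Head $i$ uses the query $\Lambda(2i,-1)$, so its score at $v$ is $\Lambda i^2-\Lambda(v-i)^2$. For large $\Lambda$, rounding the output of this head recovers the message of $i$. The token-wise map stores the transcript and computes the next message. Applying this to the $r$-round protocol with $O(n^{1/r}\log n)$-bit messages [12] proves Theorem 2.

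Finally, $\lambda_2=0$ for disconnected graphs, and $\lambda_2\ge2(1-\cos(\pi/n))\ge4/n^2$ for connected graphs [9]. This proves Corollary 4. ∎

The rest of the appendix proves Theorem 3. By increasing $b$ we may assume $b\ge\log n$. Put
$$\varepsilon=b^{-2},\qquad B=b/\varepsilon,\qquad \beta=2B/\varepsilon .$$
Let $s=b^{O(1)}$ be given by Lemma 3 below, and put
$$K=s\beta+1,\qquad k=K/\varepsilon^{7},\qquad p=\varepsilon^2/k,\qquad M=\varepsilon k/p,\qquad d=k^{12}.$$
These parameters are the same in every round. All implicit constants are absolute, and all probability spaces are finite.

We use the chain rule and data processing for $\mathrm{KL}$, its superadditivity when the second argument is a product law, and the bound $\mathrm{TV}\le\sqrt{\mathrm{KL}}$.

### A.2 Hiding One Edge

**Lemma 1 (Planting).** *Let $X=(X_1,\dots,X_m)$ have independent coordinates, and let $\theta(X)$ assign a label to each coordinate. Form an array with $R\ge m$ locations for each coordinate $i$ and each label, filled with independent copies of $X_i$. To plant $X$, write each $X_i$ into a uniformly random location of label $\theta_i(X)$. Planting changes the law of the array by at most $\sqrt{m/R}$ in total variation.*

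*Proof.* The likelihood ratio is $R^{-m}$ times the number of choices of one location per coordinate whose labels equal $\theta$ of their contents. We bound its mean under the planted law.

Group the choices by the set $I$ of coordinates at which they use the planted location. Outside $I$ the contents are fresh. Each labeling outside $I$ allows at most $R^{m-|I|}$ choices, and the probabilities that these labelings are correct sum to at most 1. The mean is therefore at most $\sum_IR^{-|I|}=(1+1/R)^m$. So the $\chi^2$-divergence is at most $2m/R$, which gives the claim. ∎

**Lemma 2 (One Round).** *There is $g=O(\gamma^{10})$ with the following property. Let each vertex of $[g]$ have a $\gamma$-bit color determined by its name and neighborhood. Then there are graphs $\Gamma_0,\Gamma_1$ with the same colors, and a cut that is crossed by $\Gamma_1$ but not by $\Gamma_0$.*

*Proof.* Put $m=2\gamma+1$ and $R=4m$. Set aside $8mR\gamma+4$ disjoint pairs $(x,x')$ of vertices.

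Fix one pair, and let $X_1,\dots,X_m$ be uniform among the remaining vertices. For $I\subseteq[m]$, join $x$ to the $X_i$ with $i\in I$, and join $x'$ to the others. Two sets $I\ne I'$ give the pair the same colors. Label $i$ by $+$ if $i\in I\setminus I'$, by $-$ if $i\in I'\setminus I$, and by $0$ otherwise.

Give each pair a random array as in Lemma 1. The $2mR$ locations labeled $\pm$ are shared by all pairs, and those labeled $0$ are private. By Lemma 1, each array contains a correctly labeled choice with probability at least $1/2$. So with probability at least $1/3$, at least a quarter of the pairs have one. For a suitable $g=O(\gamma^{10})$, all entries are distinct with probability above $2/3$. Fix an outcome with both properties.

Each successful pair has two states, $I$ and $I'$. Switching its state affects only the colors of shared vertices. There are more than $2mR\gamma$ successful pairs, so two different state vectors give identical colors. Call their graphs $\Gamma_0$ and $\Gamma_1$.

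One side of the cut contains the $+$ vertices. For each successful pair it also contains $x$ if the state in $\Gamma_0$ is $I$, and $x'$ otherwise, together with that vertex's private neighbors. No edge of $\Gamma_0$ crosses. Every pair whose state changes has a crossing edge in $\Gamma_1$. ∎

Next, consider a distribution on objects $x$, each carrying a map $\kappa_x$ from sets of objects to at most $2^\beta$ colors. We treat different samples as different vertices. In a graph on samples, the color of $x$ is $\kappa_x$ of its neighborhood.

Let $U=(u_0,\dots,u_s)$ and $V=(v_0,\dots,v_s)$, and let $J\subseteq\{u_0v_0,\dots,u_sv_s\}$. We say that $V$ *absorbs* $J$ if there are graphs $I_0,I_1$ on $V$ such that every vertex of $V$ has the same color in $I_0$ as in $I_1\cup J$. A *link* is a matching $J$ that contains $u_0v_0$ and is absorbed by both $U$ and $V$.

**Lemma 3 (Links).** *There is $s=b^{O(1)}$, independent of the distribution, such that $2s+2$ independent samples $U,V$ have a link with probability $1-O(\varepsilon)$.*

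*Proof.* Say that $x$ *hides* $x'$ in $W$ if $\kappa_x(N_0)=\kappa_x(N_1\cup\{x'\})$ for some $N_0,N_1\subseteq W$. Put $h=\beta/\varepsilon$. On subsets of $h+1$ samples, the color of $x$ determines the membership of at most $\beta$ of them. By symmetry, hiding in $h$ random samples fails with probability at most $\varepsilon$.

By Markov's inequality, a block of $h$ samples has failure rate at most $2\varepsilon$ over $(x,x')$ with probability at least $1/2$. A group of $h$ such blocks therefore has this property with probability at least $1-2^{-h}$. Sample $g$ groups $W_1,\dots,W_g$, where $g$ is given by Lemma 2 for $\gamma=h^2\beta$. All of them have the property with probability at least $1-\varepsilon$.

*Finding a matching.* For each $a<a'$ in $[g]$, sample $g^2/\varepsilon$ *selected* pairs $(x,x')$, attaching $x$ to $W_a$ and $x'$ to $W_{a'}$. A pair is *good* if each member hides the other in its own group. Pairs that are not good stay isolated.

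A graph $\Gamma$ on $[g]$ now defines a graph on the samples. If $aa'\notin\Gamma$, the members of the good pairs of $aa'$ use their sets $N_0$. If $aa'\in\Gamma$, they use their sets $N_1$ and the edge $xx'$. Their colors do not depend on $\Gamma$. The colors in $W_a$ depend only on the neighborhood of $a$ in $\Gamma$.

Lemma 2 supplies a witness consisting of $\Gamma_0$, $\Gamma_1$ and a cut. Choose it by a fixed rule, and let $e$ be its first crossing edge. Put each group, with the samples attached to it, on the side given by the cut. The crossing edges between samples form a matching that both sides absorb.

*Including a prescribed pair.* Give every selected pair an independent alternative. Equivalently, uniform bits select one of two independent candidates at each position. Given the groups and candidates, the witness is a function of these bits with at most $2^{g^2}$ values. In expectation its value determines at most $g^2$ bits.

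Choose a uniform position belonging to $e$. With probability at least $1-\varepsilon$, some selection with the same witness uses the alternative at this position. Substitute the independent pair $(u_0,v_0)$ for that alternative, with $u_0$ on the first side. This does not change the law, and the pair is good with probability $1-O(\varepsilon)$. So with probability $1-O(\varepsilon)$ we obtain an absorbed matching that contains $u_0v_0$.

*Placing the samples.* Label each group by its side. Label each selected or alternative pair by the sides of its two members. Lay out the array of Lemma 1 in positions $1,\dots,s$ of $U$ and $V$, with the first side in $U$. A location for a crossing pair uses the same position in both tuples.

Under the planted law a link exists with probability $1-O(\varepsilon)$, with unused samples left isolated. Taking $R$ to be $\varepsilon^{-2}$ times the number of objects transfers this to independent samples. ∎

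### A.3 Two Lemmas on Product Measures

**Lemma 4 (Decomposition).** *Let $X=(X_1,\dots,X_M)$ have a product law $\mu$, and let $\chi(X)$ take at most $2^K$ values. There is a random variable $Z$ that determines $\chi(X)$, such that the conditional law $Q$ of $X$ given $Z$ satisfies*
$$\mathbb E\sum_i\mathrm{KL}(Q_i\|\mu_i)\le 2K/\varepsilon, \tag{1}$$
$$\sum_i\mathrm{KL}(\nu_i\|Q_i)\le(1+\varepsilon)\,\mathrm{KL}(\nu\|Q)\quad\text{for every law }\nu. \tag{2}$$
*Moreover, suppose an array with $M$ rows has independent columns under $Q$, each satisfying (2). Then (2) holds for the array, with $\nu_i$ and $Q_i$ the laws of row $i$.*

*Proof.* Define
$$\Psi_\mu(\nu)=(1+\varepsilon)\mathrm{KL}(\nu\|\mu)-\sum_i\mathrm{KL}(\nu_i\|\mu_i)\ \ge\ \varepsilon\,\mathrm{KL}(\nu\|\mu).$$
Write $\mu$ as a finite mixture of laws $Q$ on which $\chi$ is constant, so as to minimize $\mathbb E\,\Psi_\mu(Q)$. The minimum exists because the convex hull of a compact set in finite dimension is compact. Let $Z$ be the mixture component. Conditioning on $\chi$ alone gives a value of at most $2K$, which implies (1).

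Let $\nu$ be supported within the support of a component $Q$, since otherwise (2) is trivial. For small $\lambda>0$, split $Q=\lambda\nu+(1-\lambda)\nu'$. By the chain rule, the objective changes by the weight of $Q$ times
$$\lambda\Psi_Q(\nu)+(1-\lambda)\Psi_Q(\nu')=\lambda\Psi_Q(\nu)+o(\lambda).$$
Minimality gives $\Psi_Q(\nu)\ge0$, which is (2).

For the array, expand $\mathrm{KL}(\nu_i\|Q_i)$ by the chain rule over columns. By convexity, the term of column $j$ can only increase if we condition on all earlier columns instead of the earlier entries of row $i$. Sum over $i$, apply (2) to the conditional law of column $j$, and sum over $j$. ∎

**Lemma 5 (Fixing a Few Bits).** *Consider independent bits indexed by a subset of $[d]$, with means in $[p/2,2p]$, and an event of probability $\alpha>0$. Let $T$ consist of $k$ independent uniform elements of $[d]$. Except with probability*
$$O\!\left(\frac kp\sqrt{\frac{3+\log(1/\alpha)}d}\right),$$
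*every assignment to the bits indexed by $T$ leaves the event with conditional probability in $[\alpha/2,2\alpha]$.*

*Proof.* Let $f$ be the indicator of the event, $\lambda=p/2$ and $q=3+\log(1/\alpha)$. Hypercontractivity for product spaces whose atoms have mass at least $\lambda$ [15, Chapter 10] gives
$$\sum_S(\lambda/q)^{|S|}\hat f(S)^2\le\|f\|_{q/(q-1)}^2\le4\alpha^2 .$$
Any assignment on $T$ changes the probability by at most $\sum_{\emptyset\ne S\subseteq T}\lambda^{-|S|/2}|\hat f(S)|$. Also $\Pr[S\subseteq T]\le(k/d)^{|S|}$.

By Cauchy–Schwarz, this sum has mean at most $2\alpha\sqrt{e^x-1}$, where $x=k^2q/(\lambda^2d)$. By Markov's inequality it exceeds $\alpha/2$ with probability at most $\min(1,4\sqrt{e^x-1})=O(\sqrt x)$. ∎

### A.4 The Invariant and the Proof of Theorem 3

Fix a protocol and a transcript $\tau$ of $t\le\log n$ rounds. A neighborhood is *consistent* for $v$ if, given that neighborhood and the earlier rounds of $\tau$, the vertex $v$ sends its message in $\tau$ in each round. A graph produces $\tau$ exactly when all its neighborhoods are consistent.

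A *board* for $\tau$ has a set $A\subseteq[n]$ of *ports*, divided into equal classes $A_1,\dots,A_d$. Each port $u$ has a set of *admissible pairs* $(z,y)$, where $y\subseteq A\setminus\{u\}$ and the *padding* $z$ is a subset of $[n]\setminus A$. We require four properties.

**(B1) Consistency.** If $(z,y)$ is admissible for $u$, then $z\cup y$ is consistent for $u$. Every port has an admissible pair with $y=\emptyset$.

**(B2) Completion.** There is a graph $\mathcal T$ on $A$, of minimum degree at least $0.9|A|$, with the following property. Let $H$ be a graph on $A$, with paddings $z_u$ such that every $(z_u,N_H(u))$ is admissible. Let $\Pi\subseteq\mathcal T$ have maximum degree at most 2. Then some graph $G$ on $[n]$ produces $\tau$ and has $N_G(u)=z_u\cup N_H(u)$ for all ports. Moreover, after the edges of $H$ are deleted from $G$:

- every vertex is connected to a port;
- the ends of every edge of $\Pi$ are connected;
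- any two ports that are connected are also connected in $H\cup\Pi$.

**(B3) Sampling.** Each port $u$ has a law $P_u$ on its admissible pairs, under which $y$ has at most one element in each class. Each $v\in A_j$ lies in $y$ with probability at most $1/|A_j|$. If that probability is positive, then $v$ has an admissible pair of the form $(z',\{u\})$.

**(B4) Reference laws.** Each port $u$ has a product law $\pi_u=\bigotimes_j\pi_{uj}$ for $y$, where $\pi_{uj}$ is a law on $A_j\cup\{\emptyset\}$. There is a graph $E$ on $A$ such that, whenever $uv\in E$ and $v\in A_j$,
$$\pi_{uj}(\emptyset)\ge1-\varepsilon,\qquad e^{-5t\varepsilon}p\le|A_j|\,\pi_{uj}(v)\le e^{5t\varepsilon}p. \tag{3}$$

For independent uniform ports $u,v$, define
$$\delta=\Pr[uv\notin E],\qquad D=\mathbb E_{u}\mathbb E_z\,\mathrm{KL}\big(P_u(y\mid z)\,\|\,\pi_u\big).$$
The *cost* of the board is $\delta+D/B$.

**Lemma 6 (One More Round).** *There is an absolute constant $C$ with the following property. Suppose a board for $t\le\log n-1$ rounds has $|A|\ge b^{2C}$ and cost at most $10^{-5}$. Then there is a board for $t+1$ rounds with at least $|A|/b^C$ ports, whose cost is larger by at most $C\varepsilon$.*

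*Proof of Theorem 3.* Suppose $n\ge b^{C(r+3)}$. For $t=0$, take between $n/3$ and $n/2$ ports, and give each one a private non-port as its only padding. Every $y$ is admissible.

Let $\mathcal T$ and $E$ be complete. For (B2), copy $\Pi$ onto the private vertices and attach all unused vertices to one private vertex. Let $\pi_{uj}(v)=p/|A_j|$ for $v\ne u$, and draw $y$ from $\pi_u$. The cost is $1/|A|$.

Apply Lemma 6 $r$ times. The cost remains $O(\varepsilon\log n)<10^{-5}$. In the last board take $H$ empty. Then $\Pi=\emptyset$ gives a disconnected graph. By Dirac's theorem $\mathcal T$ has a Hamilton path, and using it as $\Pi$ gives a connected graph. The two graphs have the same transcript.

A correct protocol therefore has $n<b^{C(r+3)}$. It also has $r\ge1$, and the theorem follows. ∎

It remains to prove Lemma 6. Fix a board as in its statement. From now on, "message" means the message of round $t+1$.

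### A.5 Small Neighborhoods

To *fill* a sample $(z,y)\sim P_u$, define bits $\xi_j$ and candidates $w_j\in A_j$ as follows. If $y$ meets $A_j$, set $\xi_j=1$ and let $w_j$ be that element. Otherwise set $\xi_j=0$ and draw $w_j$ uniformly and independently. For $\zeta\in\{0,1\}^d$, write $w(\zeta)=\{w_j:\zeta_j=1\}$.

If $y$ were drawn from $\pi_u$ instead, the bits would be independent given $w$. Their means would be $\sigma_u(w_j)$, where
$$\sigma_u(v)=\frac{|A_j|\pi_{uj}(v)}{|A_j|\pi_{uj}(v)+\pi_{uj}(\emptyset)}.$$
For $uv\in E$, this is within a factor $e^{2\varepsilon}$ of $|A_j|\pi_{uj}(v)$, and it lies in $[p/2,2p]$.

For uniform $u$ and $j$, the laws of $y\cap A_j$ under $P_u$ and $\pi_u$ have mean total variation distance at most $\sqrt{B/d}\le p$. With $v$ an independent uniform port, (3) therefore gives
$$\Pr[uv\in E,\ y\text{ meets the class of }v]\le2\varepsilon,\qquad \Pr[\xi_j=1,\ uw_j\in E]\le3p. \tag{4}$$

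A *kit* $\mathbf x=(x,z,w,\xi)$ is a port $x$ with a filled sample from $P_x$. A random kit has a uniform port. Draw $\zeta$ by taking independent bits of mean $\sigma_x(w_j)$ where $xw_j\in E$, and setting $\zeta_j=\xi_j$ elsewhere.

Say that $\zeta$ *fits* a set $y$ if $(z,y\cup w(\zeta))$ is in the support of $P_x$. Let $\alpha(\mathbf x)$ be the probability that $\zeta$ fits $\emptyset$. The true bits $\xi$ always fit $\emptyset$, so the chain rule gives $\mathbb E\log(1/\alpha)\le D\le B$.

Two kits are *compatible* if three conditions hold: their ports are adjacent in $E$, each has $\xi_j=0$ at the class $j$ of the other's port, and both have $\alpha\ge2^{-B/\varepsilon}$. By (4) and Markov's inequality, independent kits are incompatible with probability at most $\delta+O(\varepsilon)$.

For each kit, fix a list of $O(n/\alpha)$ vectors that begins with $\xi$ and contains a fit for every $y$ that $\zeta$ fits with probability at least $\alpha/16$. Random sampling and a union bound over $y$ give such a list.

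We now define the color $\kappa_{\mathbf x}$ of a set of kits. Let $y$ consist of the ports of those kits in the set that are compatible with $\mathbf x$. The color is the first listed $\zeta$ that fits $y$, together with the message of $x$ on the neighborhood $z\cup y\cup w(\zeta)$. If no listed vector fits, the color is $\bot$. Each kit has at most $2^\beta$ colors.

**Lemma 7.** *Take a random kit $\mathbf x$ and $k$ further independent random kits. With probability at least $1-\varepsilon/s$, no subset of those $k$ kits has color $\bot$ under $\kappa_{\mathbf x}$.*

*Proof.* Let $T$ be the set of classes of the $k$ ports. These classes are distinct except with probability $k^2/d$. Let $T_0=\{j\in T:\xi_j=0\}$. Form $\mathbf x'$ by replacing the candidates in $T_0$ with the corresponding new ports. Given $T$, the kits $\mathbf x'$ and $\mathbf x$ have the same law.

By Jensen's inequality and the choice of $d$, the conclusion of Lemma 5 holds for both kits except with probability $O(k^{-3})$. By averaging, it then also holds for assignments on $T_0$.

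Conditioned on $\zeta$ vanishing on $T_0$, the two kits have the same probability of fitting $\emptyset$. Hence $\alpha(\mathbf x')\ge\alpha(\mathbf x)/4$. Each set $y$ of ports of compatible kits corresponds to an assignment on $T_0$ in $\mathbf x'$. So, conditioned on vanishing on $T_0$, the vector $\zeta$ of $\mathbf x$ fits $y$ with probability at least $\alpha(\mathbf x)/8$.

It vanishes on $T_0$ with probability at least $1-2pk\ge1/2$. The list therefore contains a fit for $y$. ∎

### A.6 Cells

A *unit* of class $a$ consists of independent random kits of two kinds. There are $M$ *row kits*, whose ports are uniform in $A_a$. There are also $d$ *hubs* of $s$ kits each, whose ports are uniform in $A$. Unless specified, classes and row indices are uniform.

Let $U$ and $V$ be units of classes $a$ and $j$, and let $i\in[M]$. Consider row kit $i$ followed by hub $j$ in $U$, and row kit $i$ followed by hub $a$ in $V$. We call $U$ and $V$ *linked in row $i$* if:

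- $a\ne j$, and the two row kits are compatible;
- the two tuples have a link;
- none of these $2s+2$ kits gives color $\bot$ to a subset of the others.

Fix the link and its absorbing graphs symmetrically in $U,V$. Delete their edges between incompatible kits, which changes no color. By Lemmas 3 and 7, independent units satisfy
$$\Pr[\text{not linked in row }i]\le\delta+O(\varepsilon). \tag{5}$$

A *cell* has a unit $U$ as its *center*, with row ports $u_1,\dots,u_M$. For each $i$, draw a fresh filled sample $(z_i,w_{i\cdot},\xi_{i\cdot})$ from $P_{u_i}$. For each entry $(i,j)$, draw a unit $V_{ij}$ of class $j$, conditioned on its row-$i$ port being $w_{ij}$. Note that when $\xi_{ij}=0$, the unit $V_{ij}$ is simply an independent unit of class $j$.

An entry is *linked* if $U$ and $V_{ij}$ are linked in row $i$. A bit array $\xi'$ gives $u_i$ the neighbors $y_i(\xi')=\{w_{ij}:\xi'_{ij}=1\}$. It also switches on the links of the linked entries with bit 1.

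The *color of column $j$* is the resulting list of colors of hub $j$ of $U$, or $\bot$ if any of them is $\bot$. It depends only on $U$ and column $j$, and has at most $2^K$ values. The column is *live* if its color at $\xi$ is not $\bot$. For uniform $j$,
$$\Pr[\text{column }j\text{ is not live}]=O(\varepsilon). \tag{6}$$
Indeed, by (4), more than $k$ rows have $\xi_{ij}=1$ and $u_iw_{ij}\in E$ with probability at most $3pM/k=3\varepsilon$. The hub kits are independent of these rows. So otherwise Lemma 7 applies to each of the $s$ kits of hub $j$.

Call an entry *active* if it is linked and its column is live. An array $\xi'$ is *valid* if:

- it agrees with $\xi$ on inactive entries;
- all column colors are the same as at $\xi$;
- each $(z_i,y_i(\xi'))$ is in the support of $P_{u_i}$, and gives $u_i$ the same message as at $\xi$.

**The graph of a valid array.** Suppose the ports occurring in the cell are distinct. We define a graph on them.

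1. Give $u_i$ the neighbors $y_i(\xi')$ and the padding $z_i$.
2. At an active entry, use the absorbing graph $I_0$ in $V_{ij}$ if the bit is 0. Use $I_1$ together with the link if the bit is 1.
3. Each kit in these absorbing tuples, and each kit in a live hub, has a color containing a vector $\zeta$. Join its port to $w(\zeta)$, and give it the kit's padding.
4. Every other port has at most one neighbor, which does not depend on $\xi'$. Give it a fixed admissible padding, using (B1) or (B3).

By the definitions of color, absorption and validity, we have the following.

$(\ast)$ *Every port has an admissible pair, and its padding and message are the same for all valid arrays.*

An outside unit $V$ of class $j$ may be *substituted* for $V_{ij}$ when $\xi_{ij}=0$. This changes no message or column color at $\xi$. If we leave the displaced unit in its original state, then $(\ast)$ continues to hold for the cell's own ports. The cell *accepts $V$ in row $i$* if $\xi_{ij}=0$ and, after this substitution, some valid array has bit 1 at $(i,j)$.

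**Resampling.** Extend each $V_{ij}$ independently to a cell with center $V_{ij}$. We use two rules for calling an entry *free*:

- under the first rule, it is free if it is linked;
- under the second rule, it is free if it is linked and the cell of $V_{ij}$ accepts $U$ in row $i$.

Let $W$ consist of $U$, these extended cells, and the bits of the entries that are not free. Let $P$ denote the law of the whole experiment. Let $\mu$ be the law obtained by drawing each $y_i$ from $\pi_{u_i}$, independently of $z_i$. Then $\mathrm{KL}(P\|\mu)=MD$. Under $\mu$, given $W$ and $z=(z_i)$, the free bits are independent with means $\sigma_{ij}=\sigma_{u_i}(w_{ij})$.

In each column $j$, apply Lemma 4 to this conditional law and the column color, obtaining $Z_j$. If the color is $\bot$, let $Z_j$ also reveal all bits of the column. Under both $P$ and $\mu$, draw the $Z_j$ independently given the array, using these same conditional distributions.

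Let $Q$ be the law of $\xi$ under $\mu$ given $W$ and $Z=(Z_j)$. Its columns are independent and satisfy (2). Write $q_{ij}=Q(\xi_{ij}=1)$.

Let $P^*$ be the law of $\xi$ under $P$ given $W$, $Z$, $z$ and the messages of $u_1,\dots,u_M$. Every array in its support is valid and agrees with $\xi$ outside the free entries.

**Lemma 8.** *Under either rule, for uniform $i$ and $j$ and with expectations under $P$,*
$$\mathbb E\,\mathrm{KL}(P^*_i\|Q_i)\le(1+\varepsilon)(D+b), \tag{7}$$
$$\mathbb E\big[\,|q_{ij}-\sigma_{ij}|\,;\ (i,j)\text{ is free and active}\,\big]=O(\varepsilon^2p). \tag{8}$$

*Proof.* The messages have $Mb$ bits in total. The chain rule therefore gives $\mathbb E\,\mathrm{KL}(P^*\|Q)\le MD+Mb$. Now (7) follows from the last part of Lemma 4.

For (8), first take the expectation under $\mu$. Let $\Delta$ be the divergence between bits of means $q_{ij}$ and $\sigma_{ij}$. By (1), its expectation over the event in (8) is at most $2K/(\varepsilon M)=2\varepsilon^5p$. Since $(\sqrt{q_{ij}}-\sqrt{\sigma_{ij}})^2\le\Delta$, we have
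$$|q_{ij}-\sigma_{ij}|\le2\sqrt{2p\Delta}+\Delta.$$
This gives (8) under $\mu$.

Under $\mu$, the columns are independent given $U$ and $z$. So the law of a uniform column, together with $U$ and its $Z_j$, differs between $P$ and $\mu$ by at most $\sqrt{MB/d}\le\varepsilon^2p$ in total variation. This transfers (8) to $P$. ∎

**Lemma 9.** *For a random cell and an independent unit $V$, the probability that $V$ is linked to the center in a uniform row $i$, but is not accepted in that row, is $O(\varepsilon)$.*

*Proof.* Let $j$ be the class of $V$. By (4) and (6), we may assume that $\xi_{ij}=0$ and that column $j$ is live. Substituting $V$ whenever $\xi_{ij}=0$ preserves the law of the cell.

Use the first rule. If $V$ is not accepted, then $P^*(\xi_{ij}=1)=0$. By (8), the case $q_{ij}<p/4$ has probability $O(\varepsilon^2)$. Otherwise, this entry has marginal divergence at least $p/4$ between $P^*$ and $Q$. Since $Q_i$ is a product law, (7) bounds the probability of this case by $O(B/(pd))=O(\varepsilon)$. ∎

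### A.7 Proof of Lemma 6

**Choosing disjoint cells.** Let $N=b^{O(1)}$ be the number of port positions in a cell, not counting the extensions used for resampling. Let $n'$ be the largest multiple of $d$ that is at most $\varepsilon|A|/(10^4d^2N^2)$.

Sample $n'$ *main* cells and then $3n'$ *auxiliary* cells, each collection equally divided among the classes. Supply every cell with $9N$ further uniform ports, called connectors. We sample the cells one at a time, conditioning on two requirements:

- the ports of the cell and its connectors are distinct and previously unused;
- every port of $A$ is adjacent in $\mathcal T$ to at least $80\%$ of the connectors.

By (B3), each new position takes a given value with probability at most $2d/|A|$, given the earlier draws. Positions in the same filled sample lie in different classes. A union bound and Hoeffding's inequality show that the requirements fail with probability at most $\varepsilon/(5d)$, whatever the earlier cells are.

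Consequently, the joint law of any $d$ or fewer cells is at most $1+\varepsilon$ times the law of independent cells. Expectations of nonnegative functions of these cells increase by at most this factor.

**The new ports.** Choose one uniform row $i$ for all main cells. Their ports $u_i$ form $A'$, with their existing classes.

Admissible pairs for such a port are obtained as follows. Substitute in row $i$ the centers of some other main cells, of distinct classes, and take a valid array $\xi'$ with bit 1 at all the substituted entries. Let $y$ be the set of new ports of those cells. The new padding is $z'=z_i\cup(y_i(\xi')\setminus y)$. The array $\xi$ itself gives a pair with $y=\emptyset$.

**The new laws.** Fix a main cell of class $a$, with new port $u$. For every $j\ne a$ with $\xi_{ij}=0$, substitute the center of a uniform main cell of class $j$, and use that cell as its extension. Draw the remaining extensions and $Z$, under the second rule. Then draw $\xi'\sim P^*$.

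Undoing the substitutions whose bit is 0 leaves an admissible pair $(z',y)$. Let $P'_u$ be its law. Each element of $y$ was chosen uniformly in its class, and its cell accepts the center of $u$. So (B3) holds.

Now repeat the experiment with $\xi'\sim Q$ in place of $P^*$. Given the cell, the columns of this experiment are independent. Hence $y$ has a product law, which we call $\pi'_u$. Also $z'$ is independent of $y$, because it depends only on the columns with $\xi_{ij}=1$. Data processing and the chain rule give
$$\mathbb E_{z'}\mathrm{KL}\big(P'_u(y\mid z')\,\|\,\pi'_u\big)\le\mathbb E\,\mathrm{KL}(P^*_i\|Q_i),$$
where the right side averages over the substitutions, the extensions and $Z$.

If the main cells were independent, the substituted array would have exactly the law $P$. Therefore (7) gives
$$\mathbb E D'\le(1+\varepsilon)^2(D+b). \tag{9}$$

**The new graph $E'$.** Let $E'$ contain the pairs of distinct new ports that satisfy (3) in both directions, with $t+1$ in place of $t$. We first calculate with independent cells.

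By (5), a uniform pair $u,v$ has unlinked centers with probability at most $\delta+O(\varepsilon)$. This event is symmetric, so it is counted only once. Suppose the centers are linked and $v\in A'_j$. By (4), (6) and Lemma 9, except with probability $O(\varepsilon)$, we have $\xi_{ij}=0$ and the substituted entry is free and active.

On this event, $|A'_j|\pi'_{uj}(v)$ is the conditional mean of $q_{ij}$ given the two cells. By (8) and Markov's inequality, it is within $\varepsilon p$ of $\sigma_u(v)$ except with probability $O(\varepsilon)$. It then lies within a factor $e^{4\varepsilon}$ of $|A_j|\pi_{uj}(v)$, which gives the second condition in (3).

For all other pairs, $\pi'_{uj}(v)=0$. Thus (8) also gives $\mathbb E[1-\pi'_{uj}(\emptyset)]=O(p)$. The first condition in (3) therefore fails with probability $O(p/\varepsilon)=O(\varepsilon)$.

Counting both directions and the factor $1+\varepsilon$, we obtain $\mathbb E\delta'\le\delta+O(\varepsilon)$. Together with (9) and $b/B=\varepsilon$, this shows that the expected cost increases by at most $O(\varepsilon)$. Fix a row and main cells for which the cost is at most its expectation.

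**The new graph $\mathcal T'$.** By (5) and Lemma 9, we can choose the auxiliary cells and a row so that at most a $10^{-4}$ fraction of their ordered pairs fail to accept each other in that row. At least $99\%$ of these cells then fail with at most $0.03n'$ cells each. Assign two such cells to every main cell.

A main cell, its two auxiliary cells and their connectors form a *block*. Add all remaining ports of $A$ to the first block. Join two new ports in $\mathcal T'$ if all four pairs of their auxiliary cells accept each other. The minimum degree is at least $0.9n'$.

Every block has a Hamilton path in $\mathcal T$, by Dirac's theorem. For the first block this holds because it contains at least $0.9|A|$ ports. For the others it follows from the requirement on connectors. Let $\Pi_0$ be the union of these paths.

**Fixing the next round.** Let $H_0$ be the union of the graphs of the main cells and the assigned auxiliary cells, at their original arrays $\xi$. All other ports are isolated in $H_0$, with paddings from (B1). Apply (B2) to $H_0$ and $\Pi_0$, obtaining $G_0$. Extend $\tau$ by the messages sent on $G_0$. By validity, the new admissible pairs satisfy (B1) for this extended transcript.

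To verify (B2), take a graph $H'$ on $A'$ with admissible paddings, and take $\Pi'\subseteq\mathcal T'$ of maximum degree at most 2. In each main cell, use the valid array that witnesses admissibility. For each edge of $\Pi'$, use one auxiliary cell at each end, with the arrays that witness their mutual acceptance. Two auxiliary cells per block suffice, and the unused ones keep their original arrays.

Links were fixed symmetrically, so these choices combine into a graph $H_1$ on $A$. Put
$$G=(G_0\setminus H_0)\cup H_1 .$$
Vertices outside $A$ have the same neighborhoods as in $G_0$. By $(\ast)$, every port of $A$ has an admissible pair, with the same padding and message as in $G_0$. Hence $G$ produces the extended transcript, and the new ports have their prescribed neighborhoods.

In $G_0\setminus H_0$, every vertex is connected to a port, and two ports are connected exactly when they lie in the same block. The only edges of $H_1$ between blocks belong to links for $H'$ or $\Pi'$. Each link for $\Pi'$ contains an edge between auxiliary row ports, and this edge survives the deletion of $H'$. These facts give the three connectivity requirements in (B2).

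We have constructed a board for $t+1$ rounds with $n'\ge|A|/b^{O(1)}$ ports, whose cost is larger by at most $O(\varepsilon)$. This proves Lemma 6 and completes the proof of Theorem 3. ∎
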